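# Discrete time control with simultaneous state and control frequency constraints: dead zones and exponential cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete time systems whose state and control trajectories both obey low-pass constraints on their discrete Fourier transforms, over a long horizon. We prove three results, the first two for cut-off frequencies whose sum exceeds $\pi$. (a) For a minimal linear system with one input and one constrained output, having no pole or zero in the closed stop bands, we find the exact exponential growth rate of the least control amplitude needed for a given transfer. (b) If the entire state of a linear system is constrained, the forcing term is constant, up to an exponentially small relative error, on explicit initial and final fractions of the horizon. The signals that remain available fill an explicit region of the time–frequency plane. (c) Nonlinear systems that satisfy a rank condition, smooth or not, admit transfers with horizon-independent bounds between suitably reachable states, provided the stop bands are narrow enough. In particular, among scalar systems $x_{t+1}=\varphi(x_t)+u_t$ with $\varphi$ continuous and piecewise $C^1$, only the affine ones fail to do so.

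## 1. Introduction

Frequency constraints serve two purposes in control design. On the control they keep commands within the bandwidth of an actuator, and on the state they suppress vibrations. Kotpalliwar, Paruchuri, Chatterjee and Banavar [KPCB19] proposed imposing both kinds at once, by setting selected discrete Fourier transform (DFT) coefficients to zero, and studied first order necessary conditions for the resulting problem.

We ask a question that comes before optimality: *which manoeuvres remain possible under both constraints, and with how large a control?* For a linear time-invariant system one might expect the state constraint to be nearly redundant, since such a system creates no new frequencies. Over a horizon $T$, however, there are $T$ control actions and $T+1$ states. The two constraints therefore act on disjoint frequency grids. We show that together they force a single polynomial to vanish on both grids, and this has drastic consequences.

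Let $\alpha_x$ and $\alpha_u$ be the two cut-off frequencies, with $\alpha_x+\alpha_u>\pi$, and define $\alpha_*$ and $\tau_*$ by

$$
\cos^2\frac{\alpha_*}{2}=\cos^2\frac{\alpha_x}{2}+\cos^2\frac{\alpha_u}{2},
\qquad
\sin(\pi\tau_*)=\cot\frac{\alpha_x}{2}\,\cot\frac{\alpha_u}{2}.
\tag{1.1}
$$

The article makes three contributions.

- *The cost of a transfer.* Consider a minimal linear system with one input and one constrained output, having no pole or zero in the closed stop bands. We compute the exponential growth rate of the least control amplitude. It vanishes exactly when all the poles and zeros excited by the transfer lie on the arc $\{e^{i\theta}:|\theta|\le\alpha_*\}$, which is strictly smaller than both pass bands.
- *Dead zones.* If the whole state of a linear system is constrained, the forcing term is frozen during the first and last fraction $\tau_*$ of the horizon. We obtain the sharp exponent and the limit shape of the remaining signals.
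- *The effect of nonlinearity.* For narrow stop bands, a rank condition on closed trajectories removes the obstruction. A buck converter model from [KPCB19] then needs exponentially large voltages if it stays in its linear regime, and only bounded voltages if it may switch.

The closest control-theoretic work that we know is [PC19], which constrains the spectrum of the control alone. It gives a rank condition for the normality of linear quadratic transfers, and warns that uncertainty principles can make a problem infeasible. Neither [PC19] nor [KPCB19] estimates the cost for long horizons.

On the analytic side, Totik and Varjú [TV07] and Totik [Tot12] studied polynomials with prescribed zeros: $k$ excess zeros on an arc raise the norm of a normalized polynomial of degree $n$ by a factor $\exp(ck^2/n)$. This is the qualitative mechanism behind our lower bounds. For the zero sets that arise here we determine the exact exponent at every point of the plane. Our method of comparison with a discretized logarithmic potential is classical [ST97]. Explicit potentials for different problems on circular arcs appear in work on Fourier extension [GL19] and on the condition numbers of Fourier submatrices [SU26], the latter sharpening [Bar22] for square submatrices.

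Section 2 states the problem and Section 3 introduces the rate functions. Section 4 contains the results, which are proved in Sections 5 and 6. Section 7 gives examples, and the appendices supply the potential theory.

## 2. Problem Setup

We study the system

$$
x_{t+1}=f(x_t,u_t)\qquad\text{for } t=0,\dots,T-1, \tag{2.1}
$$

where

- (2.1-a) $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and $f$ is a given map;
- (2.1-b) a matrix $C\in\mathbb R^{p\times d}$ selects the combinations of states whose spectra are constrained;
- (2.1-c) cut-offs $\alpha_x,\alpha_u\in(0,\pi)$ define the *stop bands* $\Sigma_\bullet=\{e^{i\theta}:\alpha_\bullet<\theta<2\pi-\alpha_\bullet\}$ for $\bullet\in\{x,u\}$.

A solution of (2.1) is a *process* of horizon $T$. To a process we attach the polynomials

$$
X(z)=\sum_{t=0}^{T}x_tz^{T-t},\qquad U(z)=\sum_{t=0}^{T-1}u_tz^{T-1-t}.
$$

Their values at the $(T+1)$-th and $T$-th roots of unity, respectively, are the DFT coefficients of the two trajectories up to unimodular factors. Put

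$$
Z_x=\{z\in\Sigma_x:z^{T+1}=1\},\qquad Z_u=\{z\in\Sigma_u:z^{T}=1\},\qquad Z=Z_x\cup Z_u .
$$

The sets $Z_x$ and $Z_u$ are disjoint, and each is closed under conjugation. A process is *low-pass* if $CX=0$ on $Z_x$ and $U=0$ on $Z_u$. Given $\xi,\xi'\in\mathbb R^d$, our problem is

$$
\boxed{\;
\begin{aligned}
&\text{minimize} && \max_{0\le t<T}|u_t|\\
&\text{subject to} && \text{dynamics (2.1)},\quad x_0=\xi,\quad x_T=\xi',\\
& && CX=0\text{ on }Z_x,\quad U=0\text{ on }Z_u .
\end{aligned}\;}
\tag{2.2}
$$

Its value is denoted by $M_T$, with $M_T=\infty$ if it is infeasible. The least energy $\sum|u_t|^2$ under the same constraints lies between $M_T^2$ and $TM_T^2$.

**Remark 2.1.** The transform lengths $T+1$ and $T$ are those prescribed in [KPCB19, §2]. Making them equal does not help. Let $f(x,u)=Ax+Bu$ and $C=I$, and drop $x_T$ from the transform. Then

$$(zI-A)\sum_{t<T}x_tz^{T-1-t}=z^Tx_0-x_T+BU(z),$$

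so one common forbidden frequency already forces $x_T=x_0$.

## 3. Preliminaries

We write $\mathbb T$ for the unit circle, $\|V\|=\max_{\mathbb T}|V|$ for a polynomial $V$, and $s_n(z)=1+z+\dots+z^{n-1}$. The letter $K$ denotes positive constants that do not depend on $T$ and may change from line to line. All estimates are for sufficiently large $T$.

Let $\mathcal V_T$ be the space of $v\in\mathbb C^T$ for which $\sum_{t=0}^{T-1}v_tz^t$ vanishes on $Z$. It is invariant under conjugation and under time reversal.

For the rest of this section assume that

$$
\alpha_x+\alpha_u>\pi. \tag{3.1}
$$

Then (1.1) defines $\alpha_*\in(0,\min\{\alpha_x,\alpha_u\})$ and $\tau_*\in(0,\tfrac12)$. We call $J=\{e^{i\theta}:|\theta|\le\alpha_*\}$ the *effective band*.

**Definition 3.1.** Let $c_\bullet=\cos\alpha_\bullet$. For $|z|<1$ put

$$
S(z)=\frac{2\sqrt{(1+c_x)(1+c_u)}\;z}{\sqrt{(1-2c_xz+z^2)(1-2c_uz+z^2)}},
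\qquad
h(z)=\frac1\pi\arcsin S(z),
$$

where the denominator equals $1$ at the origin and $\arcsin$ is the principal branch. The *cost exponent* is the function on the Riemann sphere given by

$$
\gamma(z)=\operatorname{Re}\int_z^1h(w)\frac{dw}{w}\quad\text{for }|z|\le1,
\qquad
\gamma(z)=\gamma(1/\bar z)\quad\text{for }|z|>1 .
$$

The *dead zone exponent* is

$$
\beta(\sigma)=\int_0^1\bigl(h(r)-\min\{\sigma,1-\sigma\}\bigr)^+\,\frac{dr}{r}\qquad\text{for }\sigma\in[0,1].
$$

We also write $g(z)=\log^+|z|-\gamma(z)$.

Lemma A.1 shows that these functions are well defined, that $\gamma$ vanishes on $J$ and is positive elsewhere, and that $h$ increases from $0$ to $\tau_*$ on $[0,1]$. Consequently, $\beta(\sigma)>0$ exactly when $\sigma<\tau_*$ or $\sigma>1-\tau_*$.

## 4. Main results

**Theorem 4.1.** *Assume (3.1). Let $f(x,u)=Ax+Bu$ and $m=p=1$, with $(A,B,C)$ controllable and observable. Given $\xi,\xi'$, let $\Lambda$ be the set of poles, on the Riemann sphere, of the two rational functions*

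$$
\Phi(z)=C(zI-A)^{-1}(\xi'-\xi),
\qquad
\Psi(z)=\frac{C(zI-A)^{-1}(\xi-A\xi')}{C(zI-A)^{-1}B}.
$$

*Put $\Gamma=\max_{\lambda\in\Lambda}\gamma(\lambda)$, with $\Gamma=0$ if $\Lambda$ is empty.*

*(i) For each $\lambda\in\Lambda$,*

$$1+M_T\ge T^{-K}e^{T\gamma(\lambda)}.$$

*This holds for all large $T$ if $\lambda\notin\mathbb T$, and for at least one of any two consecutive large $T$ if $\lambda\in\mathbb T$.*

*(ii) If $C(zI-A)^{-1}B$ has no pole or zero in the closure of $\Sigma_x\cup\Sigma_u$, then for all large $T$ the problem (2.2) is feasible and*

$$M_T\le T^{K}e^{T\Gamma}.$$

*Under the hypothesis of (ii), therefore, $\limsup_{T\to\infty}T^{-1}\log(1+M_T)=\Gamma$, and the limit exists if $\Lambda\cap\mathbb T=\emptyset$.*

**Remark 4.2.** The poles of $\Phi$ are eigenvalues of $A$. The poles of $\Psi$ are zeros of the transfer function, possibly at infinity. Thus $\Lambda$ lists the poles and zeros that the transfer excites. Even an undamped mode whose frequency lies in both pass bands is exponentially expensive once that frequency exceeds $\alpha_*$. In the setting of (ii) every pair of end points is feasible, so an algebraic controllability test does not detect the difficulty.

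**Corollary 4.3.** *Let $f(x,u)=Ax+Bu$ and $m=p=1$, with $(A,B,C)$ controllable and observable, and suppose that $A$ has no eigenvalue on $\mathbb T$. Fix any cut-offs, any $\xi\ne\xi'$ and any bound on $|u_t|$. Then for all large $T$ no low-pass process from $\xi$ to $\xi'$ respects that bound.*

*Proof.* Raising the cut-offs only removes constraints, so we may assume (3.1). By observability $\Phi$ is nonzero. Being strictly proper, it has a pole at an eigenvalue $\lambda$ of $A$, and $\gamma(\lambda)>0$. Apply Theorem 4.1(i). ∎

The next theorem describes the low-pass processes themselves, for any number of inputs. Let $\Pi_T$ be the orthogonal projection of $\mathbb C^T$ onto $\mathcal V_T$, and let

$$
\psi_{\sigma,\theta}(t)=(\pi T)^{-1/4}\exp\Bigl(i\theta t-\frac{(t-\sigma T)^2}{2T}\Bigr),\qquad t=0,\dots,T-1,
$$

be the wave packet at time $\sigma T$ and frequency $\theta$.

**Theorem 4.4.** *Let $f(x,u)=Ax+Bu$ and $C=I$.*

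*(i) For every low-pass process, each component of the sequence $Bu_t-(x_0-Ax_T)$, $0\le t<T$, lies in $\mathcal V_T$. Conversely, if $A$ has no eigenvalue on $\mathbb T$, then every real control whose components lie in $\mathcal V_T$ belongs to a low-pass process with $x_0=Ax_T$.*

*(ii) If $\alpha_x+\alpha_u<\pi$, then $\mathcal V_T=\{0\}$ for large $T$.*

*(iii) If (3.1) holds, then every $v\in\mathcal V_T$ satisfies*

$$
|v_t|\le T^Ke^{-T\beta(t/T)}\,\|v\|_\infty\qquad\text{for }t=0,\dots,T-1. \tag{4.1}
$$

*The exponent is sharp: for each $\sigma\in(0,\tau_*)$ there are nonzero real $v\in\mathcal V_T$ and times $t$, depending on $T$, such that $t/T\to\sigma$ and $T^{-1}\log(|v_t|/\|v\|_\infty)\to-\beta(\sigma)$.*

*(iv) If (3.1) holds, then $(\sigma,\theta)\mapsto\|\Pi_T\psi_{\sigma,\theta}\|_2^2$ converges in $L^1([0,1]\times[-\pi,\pi])$ to the indicator function of*

$$
\mathcal D=\bigl\{(\sigma,\theta):|\theta|\le\alpha_*,\ \ \sin^2(\pi\sigma)(\cos\theta-c_x)(\cos\theta-c_u)\ge(1+c_x)(1+c_u)\bigr\}.
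$$

*At each point outside $\mathcal D$ it tends to zero exponentially fast.*

Linearity is essential in these results. The following assumption asks for no smoothness of $f$ beyond the existence of one smooth family of processes.

**Assumption 4.5.** There are an equilibrium $\bar x=f(\bar x,\bar u)$, an even integer $\ell$, and a family of processes $(x_t(q),u_t(q))$ of horizon $\ell$ from $\bar x$ to $\bar x$. The family is continuously differentiable in $q$ near $0\in\mathbb R^{p+m}$, and

$$
\mathcal M(q)=\bigl(\mathcal M_x(q),\mathcal M_u(q)\bigr)=\sum_{t=0}^{\ell-1}(-1)^t\bigl(Cx_t(q),u_t(q)\bigr)
$$

satisfies $\mathcal M(0)=0$ and $\det D\mathcal M(0)\neq0$.

**Theorem 4.6.** *Suppose that Assumption 4.5 holds, and fix $n\ge1$ and $M_0>0$. There exist $\alpha_0<\pi$, $T_0$ and $M$ with the following property. Suppose that $\xi$ can be steered to $\bar x$, and $\bar x$ to $\xi'$, in $n$ steps each, with states and controls bounded by $M_0$ and without frequency constraints. Then for all $\alpha_x,\alpha_u\ge\alpha_0$ and all $T\ge T_0$ there is a low-pass process from $\xi$ to $\xi'$ whose states and controls are bounded by $M$.*

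**Corollary 4.7.** *Consider the scalar system $x_{t+1}=\varphi(x_t)+u_t$ with $C=1$, where $\varphi$ is continuous and piecewise $C^1$, and let $\xi\neq\xi'$. The following are equivalent:*

*(i) $\varphi$ is not affine;*

*(ii) for some cut-offs $\alpha_x,\alpha_u<\pi$ and all large $T$ there are low-pass processes from $\xi$ to $\xi'$, with states and controls bounded uniformly in $T$.*

*Proof.* Assume (i). Choose points $\xi_1,\xi_2$ near which $\varphi$ is $C^1$ and with $\varphi'(\xi_1)\ne\varphi'(\xi_2)$. Every sequence of states determines a process. Take any $\bar x$ and the sequence

$$\bar x,\quad \xi_1+q_1,\quad \xi_2+q_2,\quad \bar x,\quad \xi_1,\quad \xi_2,\quad \bar x .$$

At $q=0$ the process has period $3$, so $\mathcal M(0)=0$. Moreover, $\mathcal M_x=q_2-q_1$ and $\mathcal M_x+\mathcal M_u=-\sum_{t=0}^5(-1)^t\varphi(x_t)$. The Jacobian determinant of these two functions at $0$ is $\varphi'(\xi_2)-\varphi'(\xi_1)\neq0$. Theorem 4.6 with $n=1$ gives (ii).

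Now let $\varphi$ be affine and suppose that (ii) holds. We may raise the cut-offs and add a constant to the control, so we may assume (3.1) and $\varphi(x)=Ax$. If $A\ne1$, then $\gamma(A)>0$, and Theorem 4.1(i) contradicts the boundedness of the controls. If $A=1$, Theorem 4.4 shows that $u_t-(\xi-\xi')$ is exponentially small for $t\le\tau_*T/2$. On that range $x_t=\xi+t(\xi-\xi')+o(1)$, which contradicts the boundedness of the states. ∎

## 5. Proof of Theorems 4.1 and 4.4

**Sketch of the proof.** There are three steps.

- Step (I) identifies low-pass processes with polynomials that vanish on $Z$.
- Step (II) treats the end point conditions as an interpolation problem for these polynomials, which gives Theorem 4.1.
- Step (III) estimates their coefficients by contour integration, which completes Theorem 4.4.

The estimates for polynomials that we need are in Lemma B.1.

### 5.1. Step (I): An equivalent polynomial problem

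For a process of the linear system put

$$
\delta=x_T-x_0,\qquad \kappa=x_0-Ax_T,\qquad W(z)=\sum_{t=0}^{T-1}(x_t-x_T)z^{T-1-t}.
$$

Comparing coefficients gives

$$
BU-s_T\kappa=(zI-A)W+s_{T+1}\delta,\qquad zW=X-s_{T+1}x_T. \tag{5.1}
$$

Both sides of the first identity equal $\sum_t(Bu_t-\kappa)z^{T-1-t}$. Since $s_T=0$ on $Z_u$ and $s_{T+1}=0$ on $Z_x$, this polynomial equals $BU$ on $Z_u$ and $(zI-A)X/z$ on $Z_x$. This proves the first assertion of Theorem 4.4(i).

For the converse, $I-A^{T+1}$ is invertible, so $x_0$ can be chosen to make $\kappa=0$. Then $U=0$ on $Z$ implies $(zI-A)X=0$ on $Z_x$, and hence $X=0$ there.

Theorem 4.4(ii) follows from the count $|Z|=T\bigl(2-(\alpha_x+\alpha_u)/\pi\bigr)+O(1)$.

We turn to the setting of Theorem 4.1, where $\delta=\xi'-\xi$ and $\kappa=\xi-A\xi'$. Put

$$
a(z)=\det(zI-A),\qquad P_\eta(z)=C\operatorname{adj}(zI-A)\,\eta\quad(\eta\in\mathbb C^d),\qquad b=P_B .
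$$

Then $\deg P_\eta\le d-1$, $\Phi=P_\delta/a$ and $\Psi=P_\kappa/b$. By minimality, $a$ and $b$ are coprime and $\eta\mapsto P_\eta$ is injective. Multiplying (5.1) by $C\operatorname{adj}(zI-A)$ yields

$$
V:=bU-s_TP_\kappa=a\,CW+s_{T+1}P_\delta. \tag{5.2}
$$

We have $\deg V\le T+d-2$, with $V=bU$ on $Z_u$ and $V=a\,CX/z$ on $Z_x$. So $V$ vanishes on $Z$ whenever the process is low-pass.

**Claim.** *Suppose that $ab$ has no zero in $Z$. Let $V$ be a complex polynomial vanishing on $Z$ such that $a$ divides $V-s_{T+1}P_\delta$, and such that $U=(V+s_TP_\kappa)/b$ is a polynomial of degree less than $T$. Then the real parts of the coefficients of $U$ form a feasible control for (2.2).*

*Proof of Claim.* Apply the complex control $U$ from $x_0=\xi$, so that $x_T=A^T\xi+U(A)B$. Since $P_{A\eta}=zP_\eta-a\,C\eta$, we have, modulo $a$,

$$
P_{x_T}\equiv z^TP_\xi+bU\equiv z^TP_\xi+s_{T+1}(P_{\xi'}-P_\xi)+s_T(P_\xi-zP_{\xi'})=P_{\xi'} .
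$$

The two ends have degree less than $d$, so $x_T=\xi'$. Thus (5.2) holds for this process with the given $V$. As $ab\ne0$ on $Z$, the process is low-pass. So is its real part, because $Z_x$ and $Z_u$ are closed under conjugation. ∎

### 5.2. Step (II): The cost of the end point conditions

*Lower bound.* Take any feasible process. Its polynomial $V$ satisfies

$$\|V\|\le KT\bigl(1+\max_t|u_t|\bigr).$$

Let $\lambda$ be a pole of $\Phi$, and let $j$ be the order of vanishing of $P_\delta$ at $\lambda$. The polynomial $a$ vanishes there to higher order, so (5.2) gives

$$V^{(j)}(\lambda)=s_{T+1}(\lambda)P_\delta^{(j)}(\lambda).$$

Similarly, at a finite pole of $\Psi$ we get $V^{(j)}(\lambda)=-s_T(\lambda)P_\kappa^{(j)}(\lambda)$, with $j$ the order of vanishing of $P_\kappa$.

Apply Cauchy's estimate on $|z-\lambda|=1/T$, together with Lemma B.1(ii) and (A.2). With $N=T+1$ in the first case and $N=T$ in the second, we obtain

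$$
|s_N(\lambda)|\le T^K\|V\|\max\{1,|\lambda|\}^Te^{-T\gamma(\lambda)} .
$$

If $|\lambda|\ne1$, then $|s_N(\lambda)|\ge K^{-1}\max\{1,|\lambda|\}^T$. If $|\lambda|=1$, then $|s_{N+1}(\lambda)-s_N(\lambda)|=1$, so one of any two consecutive values has modulus at least $\frac12$. This proves (i) for finite $\lambda$.

If $\infty\in\Lambda$, then $\deg P_\kappa>\deg b$, and the leading coefficient of $V$ is that of $-P_\kappa$. This coefficient is the value at $0$ of the reversed polynomial, which also vanishes on $Z$. Lemma B.1(ii) at $z=0$ gives $\|V\|\ge T^{-K}e^{T\gamma(0)}$, and $\gamma(0)=\gamma(\infty)$.

*Upper bound.* Take $G$ of degree $T-d$ from Lemma B.1(i), with $E$ the set of roots of $ab$. Let $r=d-1-\deg b$. We seek $V=GQ$, with $\deg Q\le2d-2$, such that

- $Q-s_{T+1}P_\delta/G$ vanishes at the roots of $a$, with multiplicity;
- $Q+s_TP_\kappa/G$ vanishes at the roots of $b$, with multiplicity;
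- $z^{2-2d}(Q+s_TP_\kappa/G)$, which is holomorphic at $\infty$, vanishes there to order $r$.

These are $d+\deg b+r=2d-1$ linear conditions on $Q$, and their matrix does not depend on $T$. A solution of the homogeneous system is divisible by $ab$ and has degree at most $2d-2-r<\deg(ab)$, so it is zero. Hence $Q$ exists, and $\|Q\|$ is at most $K$ times the largest prescribed Taylor coefficient.

At a point outside $\Lambda$ the prescribed coefficients vanish. At a finite $\lambda\in\Lambda$, Cauchy's estimate on $|z-\lambda|=1/T$ and Lemma B.1(i) bound them by $T^Ke^{T\gamma(\lambda)}$. At infinity put $w=1/z$ and let $\zeta_j\in\mathbb T$ be the zeros of $G$. Then

$$
z^{2-2d}\,\frac{s_T(z)P_\kappa(z)}{G(z)}=e^{T\gamma(0)}\,\frac{s_T(w)\,w^{d-1}P_\kappa(1/w)}{\prod_j(1-\zeta_jw)} .
$$

This is at most $Ke^{T\gamma(\infty)}$ in modulus for $|w|\le1/T$, so the same bound holds at infinity. Therefore $\|V\|\le\|G\|\|Q\|\le T^Ke^{T\Gamma}$.

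The first two conditions give the divisibility requirements of the Claim. The third gives $\deg(V+s_TP_\kappa)\le T-1+\deg b$. So the Claim applies.

On the circle $|z|=1+1/T$ we have $|b|\ge T^{-K}$ and $|V+s_TP_\kappa|\le T^Ke^{T\Gamma}$. Cauchy's estimate on this circle bounds the coefficients of $U$ by $T^Ke^{T\Gamma}$. This proves Theorem 4.1. ∎

### 5.3. Step (III): Localization in time and frequency

For $v\in\mathcal V_T$ write $V(z)=\sum_tv_tz^t$.

*Proof of Theorem 4.4(iii).* For $0<r\le1$, the minimum of $\gamma$ on $|z|=r$ is $\gamma(r)$ by Lemma A.1. With $\sigma=t/T$, Cauchy's estimate and Lemma B.1(ii) give

$$
|v_t|\le T^K\|v\|_\infty\, r^{-t}e^{-T\gamma(r)}
=T^K\|v\|_\infty\exp\Bigl(-T\int_r^1\bigl(h(w)-\sigma\bigr)\frac{dw}{w}\Bigr).
$$

Since $h$ is increasing, optimizing over $r$ gives (4.1) for $t\le T/2$. The remaining $t$ follow by time reversal, as $\beta$ is nonincreasing on $[0,\frac12]$.

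For sharpness, fix $\sigma\in(0,\tau_*)$ and let $r\in(0,1)$ solve $h(r)=\sigma$. Take $G$ of degree $T-1$ from Lemma B.1(i), with $E=\{r\}$. The real or the imaginary part of its coefficient sequence is a nonzero $v\in\mathcal V_T$ for which some $t$ satisfies

$$
|v_t|\,r^t\ge T^{-K}e^{-T\gamma(r)}\|v\|_\infty. \tag{5.3}
$$

Put $\sigma'=t/T$. Comparing (5.3) with (4.1) gives

$$
o(1)\ge\beta(\sigma')-\sigma'\log r-\gamma(r)\ge\int_0^r\bigl(h(w)-\sigma'\bigr)^+\frac{dw}{w}+\int_r^1\bigl(\sigma'-h(w)\bigr)^+\frac{dw}{w}.
$$

The right side is continuous in $\sigma'\in[0,1]$ and vanishes only at $\sigma$. Hence $t/T\to\sigma$. As $\beta(\sigma)=\gamma(r)+\sigma\log r$, (4.1) and (5.3) give the stated limit.

*Proof of Theorem 4.4(iv).* By Lemma A.1, $(\sigma,\theta)\in\mathcal D$ exactly when $|\theta|\le\alpha_*$ and $h(e^{i\theta})\le\sigma\le1-h(e^{i\theta})$.

The Fourier representation of the Gaussian gives, for every real $y$,

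$$
\sum_tv_te^{-i\theta t}e^{-(t-\sigma T)^2/(2T)}=\sqrt{\frac{T}{2\pi}}\int_{\mathbb R+iy}V\bigl(e^{i(\phi-\theta)}\bigr)e^{-i\sigma T\phi-T\phi^2/2}\,d\phi .
$$

We apply Lemma B.1(ii) and take the supremum over unit vectors $v\in\mathcal V_T$. For fixed $y$ this gives $\|\Pi_T\psi_{\sigma,\theta}\|_2\le T^K\exp\bigl(T\sup_{\eta\in\mathbb R}H(\eta)\bigr)$, where

$$
H(\eta)=g\bigl(e^{-y+i(\eta-\theta)}\bigr)+\sigma y+\frac{y^2}{2}-\frac{\eta^2}{4}.
$$

For $(\sigma,\theta)\notin\mathcal D$ we choose $y$ so that $\sup H<0$.

- If $|\theta|>\alpha_*$, take $y=0$. Then $g\le0$ on $\mathbb T$ and $g(e^{-i\theta})<0$.
- Suppose $|\theta|\le\alpha_*$ and $\sigma<h(e^{i\theta})$. Then $\operatorname{Re}h\ge\sigma+\varepsilon$ near $e^{-i\theta}$ for some $\varepsilon>0$. Integrating radially from $\mathbb T$, we find $\eta_0>0$ such that $H(\eta)\le-\varepsilon y+y^2/2$ for $|\eta|\le\eta_0$ and $0<y\le\eta_0$. For $|\eta|>\eta_0$ we have $H(\eta)\le\sigma y+y^2/2-\eta_0^2/4$, because $g\le0$ in the disc. A small $y>0$ works.
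- Suppose $|\theta|\le\alpha_*$ and $\sigma>1-h(e^{i\theta})$. Since $g(z)=\log|z|+g(1/\bar z)$, the function $H$ is unchanged by $(\sigma,y)\mapsto(1-\sigma,-y)$, and the previous case applies.

This proves exponential decay outside $\mathcal D$.

Next, Parseval's identity, summed over an orthonormal basis of $\mathcal V_T$, gives

$$
\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^{\pi}\|\Pi_T\psi_{\sigma,\theta}\|_2^2\,d\theta\,d\sigma=\frac1T\sum_t(\Pi_T)_{tt}\,\chi_t,
\qquad
\chi_t=\sqrt{\frac T\pi}\int_0^1e^{-(t-\sigma T)^2/T}d\sigma .
$$

Here $0\le\chi_t\le1$ and $\sum_t(1-\chi_t)=O(\sqrt T)$. The right side is therefore $(T-|Z|)/T+o(1)$. By Lemma A.1(iii), its limit is

$$
\frac{\alpha_x+\alpha_u}{\pi}-1=\mu(J)=\frac{\operatorname{area}(\mathcal D)}{2\pi}.
$$

The integrand is at most $\|\psi_{\sigma,\theta}\|_2^2\le1+o(1)$ uniformly, and its integral outside $\mathcal D$ tends to zero by dominated convergence. It must therefore converge to $1$ in $L^1(\mathcal D)$. ∎

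## 6. Proof of Theorem 4.6

We build a process that is almost low-pass and correct it by a contraction argument of Lyusternik–Graves type [Gra50]. It suffices to take $\alpha_x=\alpha_u=\pi-\varepsilon$ with $\varepsilon\le\pi/\ell$. After a linear change of $q$ we may assume $D\mathcal M(0)=I$. Put $\eta=(\varepsilon+1/T)^{1/2}$. In this section norms are Euclidean, and $K$ is also independent of $\varepsilon$, $\xi$ and $\xi'$.

Let $k=\lfloor(T-2n)/\ell\rfloor$. For $\mathbf q=(q_0,\dots,q_{k-1})$ define a process of horizon $T$ as follows. Steer $\xi$ to $\bar x$ in $n$ steps. Run the $k$ loops with parameters $q_j$, starting at the times $t_j=n+j\ell$. Rest at $\bar x$ for fewer than $\ell$ steps, and steer to $\xi'$ in $n$ steps. At most $2n+\ell$ time indices lie outside the loops.

Let $\mathcal W$ be the space of pairs $w=(w^x,w^u)$ of real sequences, of lengths $T+1$ and $T$ and with values in $\mathbb R^p$ and $\mathbb R^m$, whose DFTs are supported in the stop band. Let $\mathcal F(\mathbf q)$ be the orthogonal projection of $((Cx_t),(u_t))$ onto $\mathcal W$. The process is low-pass exactly when $\mathcal F(\mathbf q)=0$.

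*The initial error is small.* At $\mathbf q=0$, the loops contribute to each component of $CX$ and $U$ a power of $z$ times

$$L(z)\,\frac{1-z^{k\ell}}{1-z^\ell},$$

where $L$ is a fixed polynomial. We have $L(-1)=0$ because $\mathcal M(0)=0$. The only zero of $1-z^\ell$ with $|\arg(-z)|\le\pi/\ell$ is the simple zero at $-1$. Hence $|CX|,|U|\le K$ on the stop band. As $|Z_x|,|Z_u|\le KT\eta^2$, Parseval's identity gives

$$
\|\mathcal F(0)\|\le K\eta. \tag{6.1}
$$

*The derivative is uniformly surjective.* For $w\in\mathcal W$ put $\omega_t=(-1)^t(w^x_t,w^u_t)$ for $0\le t<T$. Since $|1+z|\le\varepsilon$ on the stop band, Parseval's identity gives

$$
\sum_{t=0}^{T-2}|\omega_{t+1}-\omega_t|^2\le\varepsilon^2\|w\|^2. \tag{6.2}
$$

By Fourier inversion and the Cauchy–Schwarz inequality, every sample of $w$ has size at most $K\eta\|w\|$. Put $\Omega=\bigl(\sum_j|\omega_{t_j}|^2\bigr)^{1/2}$. Using (6.2) within the loops and the sample bound outside them, we obtain

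$$
\|w\|\le\sqrt\ell\,\Omega+K\eta\|w\|.
$$

Let $D_t$ be the derivative of $(Cx_t(q),u_t(q))$ at $q=0$, so that $\sum_{t<\ell}(-1)^tD_t=I$. The $j$-th block of $D\mathcal F(0)^\top w$ is

$$
(-1)^n\sum_{t<\ell}(-1)^tD_t^\top\omega_{t_j+t}
=(-1)^n\Bigl(\omega_{t_j}+\sum_{t<\ell}(-1)^tD_t^\top(\omega_{t_j+t}-\omega_{t_j})\Bigr).
$$

By (6.2), for small $\eta$,

$$
\|D\mathcal F(0)^\top w\|\ge\Omega-K\varepsilon\|w\|\ge\frac{\|w\|}{2\sqrt\ell}.
$$

So $D\mathcal F(0)$ has a right inverse $\mathcal R$ with $\|\mathcal R\|\le2\sqrt\ell$.

*The correction.* The derivative of $\mathcal F$ is a block diagonal matrix followed by a projection. Hence there is $r_0>0$, independent of $T$ and $\varepsilon$, such that

$$\|D\mathcal F(\mathbf q)-D\mathcal F(0)\|\le\frac1{4\sqrt\ell}\qquad\text{whenever }\max_j|q_j|\le r_0 .$$

The map $w\mapsto w-\mathcal F(\mathcal Rw)$ is therefore a $\frac12$-contraction on the ball $\|w\|\le r_0/(2\sqrt\ell)$ of $\mathcal W$. By (6.1) it maps this ball into itself once $\eta$ is small. Its fixed point gives a zero $\mathbf q=\mathcal Rw$ of $\mathcal F$ with all $|q_j|\le r_0$. The corresponding process is low-pass and bounded independently of $T$. ∎

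## 7. Examples

### 7.1. Example 1. A first order lag

Let $x_{t+1}=Ax_t+u_t$ with $|A|<1$ and $C=1$, and let $\xi\ne\xi'$. Either frequency constraint alone is harmless.

- Under the control constraint alone, the constant control $(1-A)(\xi'-A^T\xi)/(1-A^T)$ performs the transfer.
- Under the state constraint alone, take $x_t=\xi+(\xi-\xi')\sin(\theta t)/\sin\theta$, where $\theta$ is a multiple of $2\pi/(T+1)$ nearest to $\alpha_x/2$.

Both choices are bounded uniformly in $T$. Under the two constraints together, with (3.1), Theorem 4.1 gives

$$\log M_T=\gamma(A)\,T+O(\log T).$$

The pendulum example of [KPCB19] constrains only the control, with cut-off $4\pi/5$ and $T=240$. If that cut-off is used for both constraints, then $\alpha_*\approx0.712\pi$ and $\tau_*\approx0.0337$. On $[0,1]$ we then have $S\le\arcsin S\le1.002\,S$, and $\frac1\pi\int_0^1S(r)\,dr/r=\frac15\tan\frac{\pi}{10}$. Hence $\gamma(0)\approx0.065$. For the pure delay $A=0$, the exponential factor at $T=240$ is about $6\times10^6$. We have not estimated the accompanying polynomial factor.

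### 7.2. Example 2. Buck converter

The simplified converter model in [KPCB19, Example 3], with current $x$ and unconstrained input voltage $u$, can be written as

$$
f(x,u)=
\begin{cases}
Ax+Bu & \text{if } Ax+Bu\le I_{\rm ref},\\[2pt]
F(x,u):=c\,\dfrac{u-Rx}{u-RI_{\rm ref}} & \text{if } Ax+Bu>I_{\rm ref},
\end{cases}
$$

where $0<A<1$, $R>0$, $c>0$ and $B=(1-A)/R$. Let $C=1$, and let $\xi\neq\xi'$ be currents below $I_{\rm ref}$. Under (3.1), Theorem 4.1 shows that a low-pass transfer which stays in the linear regime needs a voltage of magnitude at least $T^{-K}e^{T\gamma(A)}$.

We now verify Assumption 4.5. Any current below $I_{\rm ref}$ can be reached from any state in one step of the linear regime. Fix $\bar x<I_{\rm ref}$ and $u^\circ$ with $A\bar x+Bu^\circ>I_{\rm ref}$. Then $u^\circ>RI_{\rm ref}$. Run the three steps

$$
\bar x\ \to\ \bar x+q_1\ \to\ F(\bar x+q_1,u^\circ+q_2)\ \to\ \bar x,
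$$

of which only the second uses the nonlinear regime, and then repeat them with $q=0$. Writing $\Delta F=F(\bar x+q_1,u^\circ+q_2)-F(\bar x,u^\circ)$, we find

$$
\mathcal M_x=\Delta F-q_1,\qquad (1+A)\mathcal M_x+B\mathcal M_u=\Delta F-Aq_1-Bq_2 .
$$

Both partial derivatives $F_x$ and $F_u$ are negative at $(\bar x,u^\circ)$. The Jacobian determinant of the two right sides at $q=0$ is therefore

$$B(1-F_x)-(1-A)F_u>0.$$

By Theorem 4.6, for cut-offs close enough to $\pi$, the transfer can be performed for all large $T$ with currents and voltages bounded independently of $T$. For large $T$, any such uniformly bounded transfer must cross the switching border.

## Appendix A. The logarithmic potential

**Lemma A.1.** *Assume (3.1).*

*(i) The function $h$ is holomorphic in the unit disc and continuous on its closure, except for logarithmic singularities at $e^{\pm i\alpha_x}$ and $e^{\pm i\alpha_u}$. It increases strictly from $0$ to $\tau_*$ on $[0,1]$. On $J$ it takes values in $(0,\frac12]$, and*

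$$\sin^2\bigl(\pi h(e^{i\theta})\bigr)=\frac{(1+c_x)(1+c_u)}{(\cos\theta-c_x)(\cos\theta-c_u)}. \tag{A.1}$$

*(ii) The function $\gamma$ is continuous, vanishes on $J$ and is positive elsewhere. For $r\le1$, its minimum on $|z|=r$ is $\gamma(r)$. Uniformly on bounded sets,*

$$
T\,|g(z)-g(z')|\le K\log T\qquad\text{if }|z-z'|\le2/T. \tag{A.2}
$$

*(iii) Let $\rho=1-2h$ on $J$ and $\rho=\mathbf 1_{\Sigma_x}+\mathbf 1_{\Sigma_u}$ on $\mathbb T\setminus J$. Then $d\mu=\rho\,d\theta/2\pi$ is a probability measure, and*

$$
\int\log|z-\zeta|\,d\mu(\zeta)=g(z)+\gamma(0)\qquad\text{for }|z|\neq1. \tag{A.3}
$$

*Proof.* (i) We have $S^2=S_xS_u$, where

$$S_\bullet(z)=\frac{1+c_\bullet}{(z+z^{-1})/2-c_\bullet}.$$

Each $S_\bullet$ maps the upper half-disc into the upper half-plane. There $S=\sqrt{S_x}\sqrt{S_u}$ with principal roots, as one checks near $0$, and so $\operatorname{Im}S>0$. On $[-1,1]$ the function $S$ increases strictly from $-1$ to $\sin(\pi\tau_*)<1$. By conjugate symmetry, $S$ omits $(-\infty,-1]\cup[1,\infty)$ in the open disc.

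Hence $h$ is holomorphic, $|\operatorname{Re}h|<\frac12$, and $\operatorname{Im}h>0$ in the upper half-disc. Its singularities are logarithmic because $|\arcsin S|\le K\log(2+|S|)$.

By (1.1), $\cos\alpha_*=1+c_x+c_u$, and so

$$
(\cos\theta-c_x)(\cos\theta-c_u)-(1+c_x)(1+c_u)=(1+\cos\theta)(\cos\theta-\cos\alpha_*).
$$

Denote the two cut-offs by $\alpha_-\le\alpha_+$. The boundary values at $e^{i\theta}$ are then as follows.

| range of $\theta$ | $S$ | $\operatorname{Re}h$ | $\operatorname{Im}h$ |
|---|---|---|---|
| $[0,\alpha_*]$ | in $(0,1]$ | in $(0,\frac12]$ | $0$ |
| $(\alpha_*,\alpha_-)$ | $>1$ | $\frac12$ | $>0$ |
| $(\alpha_-,\alpha_+)$ | in $i(0,\infty)$ | $0$ | $>0$ |
| $(\alpha_+,\pi)$ | $<-1$ | $-\frac12$ | $>0$ |

(ii) The function $h(w)/w$ has only logarithmic singularities in the closed disc. Integrating it along segments, and then reflecting, gives continuity and (A.2).

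We have $\partial_\theta\gamma(re^{i\theta})=\operatorname{Im}h(re^{i\theta})$, which locates the minimum on each circle. With the table and $\gamma(1)=0$, it also shows that $\gamma=0$ on $J$ and $\gamma>0$ on $\mathbb T\setminus J$. Positivity off $\mathbb T$ follows from the minimum principle and reflection.

(iii) The bounded harmonic function $1-2\operatorname{Re}h$ has boundary values $\rho$ and equals $1$ at the origin. So $\mu$ is a probability measure, and

$$
1-2h(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta),\qquad\text{that is,}\qquad \frac{h(z)}z=\int\frac{d\mu(\zeta)}{z-\zeta}.
$$

Integrating from $0$ to $z$ and taking real parts gives (A.3) in the disc. The identity $|z-\zeta|=|z|\,|1/\bar z-\zeta|$ extends it to $|z|>1$. ∎

## Appendix B. An auxiliary lemma

**Lemma B.1.** *Assume (3.1). Fix an integer $k$ and a finite set $E\subset\mathbb C$ disjoint from the closure of $\Sigma_x\cup\Sigma_u$.*

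*(i) There is a polynomial $G$ of degree $T+k$ that vanishes on $Z$, has all its zeros on $\mathbb T$, has leading coefficient $e^{-T\gamma(0)}$, and satisfies*

$$
\|G\|\le T^K,\qquad |G(z)|\ge T^{-K}e^{Tg(\lambda)}\quad\text{for }\lambda\in E,\ |z-\lambda|\le1/T .
$$

*(ii) Every polynomial $V$ of degree at most $T+k$ that vanishes on $Z$ satisfies*

$$|V(z)|\le T^K\|V\|\,e^{Tg(z)},$$

*uniformly for $z$ in bounded sets.*

*Proof.* (i) By Lemma A.1(iii), every arc $\mathcal A\subset\mathbb T$ contains $T\mu(\mathcal A\setminus J)+O(1)$ points of $Z$. Add $T+k-|Z|=T\mu(J)+O(1)$ points that divide $J$ into arcs of equal $\mu$-measure. Since $\rho\le2$, only boundedly many of them lie within $2/T$ of $E$. Move those to a fixed point of $J\setminus E$.

Call the resulting $T+k$ points $\zeta_j$. They lie at distance at least $2/T$ from $E$, and

$$
\bigl|\#\{j:\zeta_j\in\mathcal A\}-T\mu(\mathcal A)\bigr|\le K\qquad\text{for every arc }\mathcal A. \tag{B.1}
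$$

Put $G(z)=e^{-T\gamma(0)}\prod_j(z-\zeta_j)$. We show that, uniformly on bounded sets,

$$
|G(z)|\le T^Ke^{Tg(z)},\qquad\text{and}\qquad |G(z)|\ge T^{-K}e^{Tg(z)}\ \ \text{if }\min_j|z-\zeta_j|\ge1/T. \tag{B.2}
$$

Suppose first that $\bigl||z|-1\bigr|\ge1/T$. The function $\zeta\mapsto\log|z-\zeta|$ is monotone on each of two arcs and is bounded in modulus by $K\log T$. Integration by parts, with (B.1) and (A.3), gives

$$\bigl|\log|G(z)|-Tg(z)\bigr|\le K\log T .$$

Now let $z=re^{i\theta}$ with $|r-1|<1/T$, and put $z'=r'e^{i\theta}$ with $r'=1+1/T$. From $|z-\zeta|^2=(1-r)^2+r|e^{i\theta}-\zeta|^2$ we get

$$
|z-\zeta_j|^2\le|z'-\zeta_j|^2\le\frac{r'}{r}|z-\zeta_j|^2+T^{-2}.
$$

Thus $|G(z)|\le|G(z')|$. If every $|z-\zeta_j|\ge1/T$, then also

$$
\frac{|G(z')|^2}{|G(z)|^2}\le\Bigl(\frac{r'}r\Bigr)^{T+k}\exp\Bigl(\sum_j\frac1{T^2|z-\zeta_j|^2}\Bigr)\le K,
$$

because by (B.1) an arc of length $1/T$ contains at most $K$ zeros. The estimate at $z'$, together with (A.2), now gives (B.2) at $z$.

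Part (i) follows from (B.2), (A.2) and the fact that $g\le0$ on $\mathbb T$.

(ii) Within distance $1/T$ of $J$ we have $|V(z)|\le(1+1/T)^{T+k}\|V\|\le K\|V\|$, and $e^{Tg(z)}\ge T^{-K}$ by (A.2). The assertion therefore holds there.

The zeros of $G$ outside $J$ are the points of $Z$, and they are simple. So $V/G$ is holomorphic off $J$, including at infinity. On the curve $\operatorname{dist}(z,J)=1/T$, (B.2) gives $|V/G|\le T^K\|V\|$. By the maximum principle the same bound holds wherever $\operatorname{dist}(z,J)\ge1/T$. The upper bound in (B.2) completes the proof. ∎

## References

[Bar22] A. H. Barnett, *How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?*, SIAM Review 64 (2022); arXiv:2004.09643.

[GL19] J. S. Geronimo and K. Liechty, *The Fourier extension method and discrete orthogonal polynomials on an arc of the circle*, arXiv:1901.03453.

[Gra50] L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950), 111–114.

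[KPCB19] S. Kotpalliwar, P. Paruchuri, D. Chatterjee and R. Banavar, *Discrete time optimal control with frequency constraints for non-smooth systems*, arXiv:1901.06562.

[PC19] P. Paruchuri and D. Chatterjee, *Discrete time Pontryagin maximum principle for optimal control problems under state-action-frequency constraints*, arXiv:1708.04419.

[ST97] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[SU26] R. Shah and J. Urschel, *On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices*, arXiv:2604.15135.

[Tot12] V. Totik, *Polynomials with zeros and small norm on curves*, Proc. Amer. Math. Soc. 140 (2012), 3531–3539.

[TV07] V. Totik and P. P. Varjú, *Polynomials with prescribed zeros and small norm*, Acta Sci. Math. (Szeged) 73 (2007).
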